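# Width-Free Generalization Error Bounds with Optimal Exponents for Recurrent Neural Networks in Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recurrent neural networks (RNNs) that serve as process models are often wide and are unrolled over many time steps. The width-free generalization error bound of Wu, Rincon, Gu and Christofides grows like the $t$-th power of the Frobenius norm of the recurrent matrix, where $t$ is the sequence length. In this work, we prove a bound in which that power is taken of the spectral norm. The Frobenius norms enter only through one factor $r$, the largest squared ratio of a Frobenius bound to a spectral bound. The rate in the sample size $m$ remains $m^{-1/2}$ up to logarithms, whereas the best earlier width-free bound with polynomial dependence on the Frobenius norms, due to Shamir, has rate $m^{-1/4}$. The new bound is free of the input, hidden and output dimensions, allows general Lipschitz activations and arbitrarily dependent data, and improves to nearly $1/m$ when the training error is small. For contractive RNNs it is uniform in $t$, and an example built from Reed–Muller codes shows that the exponents of both $r$ and $m$ are optimal.

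**Keywords:** generalization error; recurrent neural networks; spectral norm; dependent data; model predictive control

## 1. Introduction

A model predictive controller (MPC) built on an RNN relies on predictions at operating points that were absent from training. Generalization error bounds quantify the accuracy of such predictions. Since networks often have more weights than there are samples, bounds that depend on the size of the weights, and not on their number, are of particular interest.

Wu, Rincon, Gu and Christofides [1] obtained such a bound for RNNs with several inputs and outputs. For $m$ independent samples, a positive-homogeneous activation and a loss with local Lipschitz constant $L_r$, their Theorem 1 bounds the generalization gap by a confidence term plus

$$\mathcal O\left(L_r d_y B_XB_{V,F}B_{W,F}\,\frac{(B_{U,F})^t-1}{B_{U,F}-1}\,\sqrt{\frac tm}\right). \tag{1}$$

Here $d_y$ is the number of outputs, $B_X$ bounds the inputs, and $B_{U,F},B_{W,F},B_{V,F}$ bound the Frobenius norms of the recurrent, input and output matrices. The growth of the hidden state, however, is governed by the spectral norm. A contractive matrix with a few slow modes already has Frobenius norm above one, and Equation (1) is then exponential in $t$.

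Many works address this difficulty. The peeling method of [2], on which [1] is based, was refined in [3], but the product of Frobenius norms remains. In [4,5], RNN bounds with powers of the spectral norm were derived. Like the feedforward bounds in [6–8], they contain a power of the width, or a $(2,1)$-norm, which can exceed the Frobenius norm by the square root of the width. Spectral norms alone cannot give a width-free bound for ReLU networks [9]. The closest result is due to Shamir [10]. For feedforward networks of depth $k$ with spectral norms at most one and Frobenius norms at most $B$, he proved that $\widetilde{\mathcal O}(kB^4/\varepsilon^4)$ samples suffice for accuracy $\varepsilon$. This corresponds to the rate $m^{-1/4}$. To our knowledge, no earlier bound for general Lipschitz activations combines the rate $m^{-1/2}$, independence of the width, and polynomial dependence on the depth and the Frobenius norms.

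This work gives such a bound, up to logarithmic factors. Section 2 presents the model and the assumptions. Section 3 proves the bound (Theorem 1), and deduces that $\varepsilon^{-4}$ can be lowered to $\varepsilon^{-2}$ for feedforward networks, at the cost of one more factor of the depth. Section 4 draws a consequence for MPC. Section 5 constructs an example showing that the exponents are optimal (Theorem 2).

The proof builds on several known ideas. Sampling neurons according to row and column norms, with rescaled and clipped activations, comes from [10]. Unbiased random descriptions of networks come from [8], and were extended to Lipschitz activations for two-layer networks in [11]. We also use randomized multilevel estimation [12], Gaussian weight perturbations [7], and PAC-Bayesian chaining [13]. The new step is to let all neurons of one time step read a single shared pool of noisy but almost unbiased neurons. Each neuron then has a description cost that is only polylogarithmic in the accuracy, and these costs add over time instead of multiplying.

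## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The entrywise product is $\odot$, and $u_+=\max\{u,0\}$. The integral of $\psi$ under a measure $D$ is $D\psi$. Relative entropy is denoted by $\mathrm{KL}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.2. Class of Systems

As in [1], we have in mind a process $\dot x=F(x,u)$ whose input is held constant during each sampling period. A data record is

$$Z=(\mathbf x_1,\dots,\mathbf x_t,\mathbf y),\qquad \mathbf x_s\in\mathbf R^{d_x},\quad \mathbf y\in\mathbf R^{d_y}.$$

In the control application, each $\mathbf x_s$ contains the measured state and the applied input, and $\mathbf y$ is the state at the next sampling time. The analysis allows the $\mathbf x_s$ to vary with $s$. The training records $Z_1,\dots,Z_m$, with $m\ge2$, may have any joint distribution. In particular, they may come from one closed-loop run.

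### 2.3. Recurrent Neural Network Model

The RNN has an arbitrary number $d_h$ of hidden neurons and a linear output layer:

$$\mathbf h_0=0,\qquad \mathbf h_s=\sigma_h(U\mathbf h_{s-1}+W\mathbf x_s),\qquad h(\mathbf x_1,\dots,\mathbf x_t)=V\mathbf h_t. \tag{2}$$

**Assumption 1.** *Every record satisfies $|\mathbf x_s|\le B_X$ for all $s$, and $|\mathbf y|\le B_Y$.*

**Assumption 2.** *For each $M\in\{U,W,V\}$, we have $\|M\|_F\le B_{M,F}$ and $\|M\|_2\le b_M$, where $0<b_M\le B_{M,F}$.*

**Assumption 3.** *The activation acts entrywise, is 1-Lipschitz, and vanishes at zero.*

The bound will be expressed through the following quantities:

$$r=\max_{M\in\{U,W,V\}}\frac{B_{M,F}^2}{b_M^2},\qquad A_s=b_WB_X\sum_{j=0}^{s-1}b_U^j,$$

$$A=\max\{B_Y,b_VA_t\},\qquad \Theta=\sum_{s=1}^t b_U^{t-s}\frac{A_s}{A_t}. \tag{3}$$

The number $r$ plays the role of a stable rank, $A$ bounds the true and predicted outputs, and $\Theta$ is an effective memory length. We have $1\le\Theta\le t$, and $\Theta\le1/(1-b_U)$ if $b_U<1$.

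**Remark 1.** *Assumption 2 excludes none of the weights allowed in [1], since one may take $b_M=B_{M,F}$. Assumption 3 is weaker than the activation assumption of [1] and includes $\tanh$. Hidden biases can be represented by a constant input coordinate.*

## 3. RNN Generalization Error

We first approximate every RNN by a random surrogate whose law has small relative entropy with respect to one fixed law. We then combine surrogates of increasing accuracy.

### 3.1. Preliminaries

**Definition 1.** *Let $D_i$ be the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Let $\bar D=\frac1m\sum_iD_i$, and let $\hat D$ be the empirical measure of the records. The **generalization error** and the **empirical error** are*

$$L(h)=\bar D\,|h(\mathbf x)-\mathbf y|^2,\qquad \hat L(h)=\hat D\,|h(\mathbf x)-\mathbf y|^2. \tag{4}$$

For i.i.d. records, $L(h)$ is the expected squared error studied in [1]. For dependent records it is the usual martingale counterpart [14].

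We use the convexity and the chain rule of relative entropy, and the variational inequality [15]

$$\mathbb E_QG\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^G. \tag{5}$$

We also use two formulas for Gaussian shifts. Let $\xi$ be a standard Gaussian vector, $\mathcal B$ a two-sided standard Brownian motion, and $\phi,\phi_0$ Lipschitz functions vanishing at zero. Identifying random objects with their laws, the Cameron–Martin theorem [16] gives

$$\mathrm{KL}(w+\tau\xi\,\|\,\tau\xi)=\frac{|w|^2}{2\tau^2},\qquad \mathrm{KL}(\phi+\sqrt\tau\mathcal B\,\|\,\phi_0+\sqrt\tau\mathcal B)=\frac1{2\tau}\int_{\mathbf R}(\phi'-\phi_0')^2. \tag{6}$$

The first lemma is a PAC-Bayesian form of the martingale argument in [17].

**Lemma 1.** *Fix a probability measure $\Pi$, a bounded measurable function $\psi(\vartheta,Z)$, and $\nu\in\mathbf R$. With probability at least $1-\delta$, every law $Q$ of $\vartheta$ satisfies*

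$$\nu(\bar D-\hat D)\,\mathbb E_Q\psi\le\frac{\mathrm{KL}(Q\|\Pi)+\log(1/\delta)}m+\frac{\nu^2}2(\bar D+\hat D)\,\mathbb E_Q\psi^2. \tag{7}$$

**Proof.** The function $\log(1+u+u^2/2)-u+u^2/2$ vanishes at zero, and its derivative has the sign of $u$. Hence $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$. For fixed $\vartheta$, this gives

$$D_i\exp\left(-\nu\psi-\tfrac{\nu^2}2\psi^2\right)\le\exp\left(-\nu D_i\psi+\tfrac{\nu^2}2D_i\psi^2\right).$$

Set $G(\vartheta)=m\nu(\bar D-\hat D)\psi-\frac{m\nu^2}2(\bar D+\hat D)\psi^2$. Successive conditioning gives $\mathbb Ee^{G(\vartheta)}\le1$. By Fubini's theorem and Markov's inequality, $\mathbb E_\Pi e^G\le1/\delta$ with probability at least $1-\delta$. Equation (5) finishes the proof. □

It is convenient to work with rescaled networks whose weights may vary in time.

**Definition 2.** *Fix $r\ge1$ and numbers $\lambda_1=0$, $\lambda_2,\dots,\lambda_t\in[0,1]$, $\lambda_{t+1}=1$. A **normalized network** is a recursion*

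$$\mathbf g_0=0,\qquad \mathbf z_s=U_s\mathbf g_{s-1}+W_s\mathbf x_s,\qquad \mathbf g_s=\sigma_s(\mathbf z_s)\quad(1\le s\le t),$$

*with output $\mathbf z_{t+1}=U_{t+1}\mathbf g_t$. The widths are arbitrary, each $\sigma_s$ satisfies Assumption 3, and*

$$\|U_s\|_2\le\lambda_s,\quad \|U_s\|_F\le\sqrt r\lambda_s,\quad \|W_s\|_2\le1-\lambda_s,\quad \|W_s\|_F\le\sqrt r(1-\lambda_s). \tag{8}$$

*A **normalized record** has $|\mathbf x_s|\le1$ and $|\mathbf y|\le1$. The error function of the network is $f(Z)=|\mathbf z_{t+1}-\mathbf y|/2$. We put*

$$\omega_s=\prod_{j=s+1}^{t+1}\lambda_j\quad(0\le s\le t+1),\qquad \Theta=\sum_{s=1}^t\omega_s.$$

On normalized records, induction gives $|\mathbf g_s|\le|\mathbf z_s|\le1$, so $0\le f\le1$. The sequence $\omega_s$ is nondecreasing, with $\omega_0=0$ and $\omega_t=\omega_{t+1}=1$. For a rescaled RNN, this $\Theta$ will agree with Equation (3).

### 3.2. Random Surrogate Networks

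The next lemma constructs a random neuron. Its bias is exponentially small in $\Lambda$, its cost is quadratic in $\Lambda$, and its second moment is bounded independently of $\Lambda$.

**Lemma 2.** *Fix a dimension and an integer $\Lambda\ge1$. There is a parametric family of functions $N(v,o)$, of a vector $v$ and a real offset $o$, with the following property. For every vector $w$ and every 1-Lipschitz $\phi$ with $\phi(0)=0$, there is a law $Q_{w,\phi}$ of the parameters under which, for all $v$ and $o$,*

$$|\mathbb EN(v,o)-\phi(w^Tv+o)|\le2^{-\Lambda}|v|, \tag{9}$$

$$\mathbb EN(v,o)^2\le3(w^Tv+o)^2+\tfrac12(|v|^2+1). \tag{10}$$

*Moreover, if $\phi_0$ is another such function, then*

$$\mathrm{KL}(Q_{w,\phi}\|Q_{0,\phi_0})\le8\Lambda^2\left(|w|^2+\int_{\mathbf R}(\phi'-\phi_0')^2\right). \tag{11}$$

**Proof.** For $0\le\ell<\Lambda$, put

$$\tau_\ell=\frac{2^{-\ell}}{4\sqrt\Lambda},\qquad \alpha_\ell=\frac{4^{-\ell}}{\sum_{j=0}^{\Lambda-1}4^{-j}}\in\left[\tfrac34\,4^{-\ell},\,4^{-\ell}\right].$$

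The parameters are a level $\ell$, two vectors $\tilde w,\xi'$, and a continuous function $\tilde\phi$. Define

$$N(v,o)=\frac1{\alpha_\ell}\left[\tilde\phi(\tilde w^Tv+o)-1_{\{\ell\ge1\}}\,\tilde\phi\big((\tilde w+\sqrt3\tau_\ell\xi')^Tv+o\big)\right].$$

Under $Q_{w,\phi}$, the level $\ell$ has probability $\alpha_\ell$, and

$$\tilde w=w+\tau_\ell\xi,\qquad \tilde\phi=\phi+\sqrt{\tau_\ell}\,\mathcal B.$$

Here $\xi,\xi'$ are standard Gaussian vectors, and $\ell,\xi,\xi',\mathcal B$ are independent.

Write $z=w^Tv+o$. Given $\ell\ge1$, the vector $\tilde w+\sqrt3\tau_\ell\xi'$ has the law of $w+\tau_{\ell-1}\xi$. The Brownian terms have mean zero, so the sum over levels telescopes:

$$\mathbb EN=\mathbb E\,\phi(z+\tau_{\Lambda-1}\xi^Tv).$$

Since $\tau_{\Lambda-1}\le2^{-\Lambda}$, Equation (9) follows.

Given $\ell$, for any real $u,u'$,

$$\mathbb E(\tilde\phi(u)-\tilde\phi(u'))^2\le|u-u'|^2+\tau_\ell|u-u'|\le2|u-u'|^2+\tau_\ell^2.$$

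Each level $\ell\ge1$ therefore contributes at most $\frac43\tau_0^2(6|v|^2+1)$ to $\mathbb EN^2$. Taking $u'=0$, level zero contributes at most $\frac43(2z^2+2\tau_0^2|v|^2+\tau_0^2)$. The total is at most $3z^2+8\Lambda\tau_0^2(|v|^2+1)$, which is Equation (10).

Finally, $\ell$ and $\xi'$ have the same law for all $w$ and $\phi$. Equation (11) follows from Equation (6), because $\tau_\ell\le1$ and $\sum_\ell\alpha_\ell/(2\tau_\ell^2)\le8\Lambda^2$. □

We now assemble these neurons into a network. The law $Q$ below does not depend on the record, which is what allows dependent data.

**Lemma 3.** *Fix the parameters of Definition 2, the dimensions $d_x,d_y$, and $\varepsilon\in(0,1]$. There are a probability measure $\Pi$ and a measurable function $\hat f(\vartheta,Z)$ with the following property. Every normalized network has a law $Q$ such that*

$$\mathbb E_Q\big(\hat f(\vartheta,Z)-f(Z)\big)^2\le64\varepsilon^2\quad\text{for every normalized record }Z, \tag{12}$$

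$$\mathrm{KL}(Q\|\Pi)\le C\,\frac{r^2\Theta^2}{\varepsilon^2}\log^2\frac{2\Theta}\varepsilon. \tag{13}$$

**Proof.** *Step 1: The surrogate.* Let $s_0\ge1$ be the first index with $\omega_{s_0}\ge\varepsilon$. Put

$$\Lambda=\left\lceil\log_2\frac{40\Theta}\varepsilon\right\rceil,\qquad n_s=\left\lceil\frac{168\,r\,\omega_s\Theta}{\varepsilon^2}\right\rceil\ \ (s_0\le s\le t),\qquad n_*=\lceil\varepsilon^{-2}\rceil.$$

The surrogate has $n_s$ neurons $N_{s,j}$ from Lemma 2 at step $s$. It also has $n_*$ final neurons $N_{*,j}$, each with a vector $\gamma_j\in\mathbf R^{d_y}$. Starting with the empty vector $\mathbf q_{s_0-1}$, it computes

$$\mathbf v_s=(\mathbf q_{s-1},\mathbf x_s),\qquad \mathbf q_s=\frac1{\sqrt{n_s}}\big(N_{s,j}(\mathbf v_s,0)\big)_{j\le n_s},$$

$$\hat f=\frac{\sqrt{\pi/8}}{n_*}\sum_{j=1}^{n_*}N_{*,j}(\mathbf q_t,-\gamma_j^T\mathbf y). \tag{14}$$

The parameter $\vartheta$ consists of all neuron parameters and all $\gamma_j$. Under $\Pi$ these are independent: hidden neurons have law $Q_{0,0}$, final neurons have law $Q_{0,|\cdot|}$, and the $\gamma_j$ are standard Gaussian.

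*Step 2: The law associated with a network.* For $s_0\le s\le t$, choose a positive probability vector $(p_{s,a})_a$ on the coordinates of $\mathbf g_s$ such that

$$|\mathrm{row}_a[U_s\ W_s]|^2\le3r\,p_{s,a},\qquad |\mathrm{col}_aU_{s+1}|^2\le3r\lambda_{s+1}^2\,p_{s,a}. \tag{15}$$

This is possible because, by Equation (8), each of the two requirements uses total mass at most $1/3$.

Draw indices $a_{s,1},\dots,a_{s,n_s}$ from $p_s$, all independently. Let $S_s$ be the matrix whose $j$-th column is the coordinate vector of $a_{s,j}$ divided by $\sqrt{n_sp_{s,a_{s,j}}}$. Let $S_{s_0-1}$ have no columns. By Equation (15),

$$\|U_{s+1}S_s\|_F^2\le3r\lambda_{s+1}^2. \tag{16}$$

Hence the matrix $M_s=[U_sS_{s-1}\ \ W_s]$ satisfies $\|M_s\|_F^2\le3r$.

Let $\mathrm{clip}$ denote the projection onto $[-\sqrt{6r},\sqrt{6r}]$, and set

$$w_{s,a}=\frac{\mathrm{row}_aM_s}{\sqrt{p_{s,a}}},\qquad \phi_{s,a}(u)=\frac{\sigma_s(\sqrt{p_{s,a}}\,\mathrm{clip}(u))}{\sqrt{p_{s,a}}}.$$

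Each $\phi_{s,a}$ is 1-Lipschitz and vanishes at zero. Draw the $\gamma_j$ as independent standard Gaussian vectors. Given the indices and the $\gamma_j$, draw all neurons independently as follows:

- The neuron $N_{s,j}$ has law $Q_{w_{s,a},\phi_{s,a}}$ with $a=a_{s,j}$.
- The neuron $N_{*,j}$ has law $Q_{w,|\cdot|}$ with $w=(U_{t+1}S_t)^T\gamma_j$.

Let $Q$ be the resulting law of $\vartheta$. The indices are not part of $\vartheta$.

*Step 3: Relative entropy.* The weight $w$ assigned to any neuron satisfies $\mathbb E|w|^2\le3r$. For a hidden neuron this follows from $\sum_ap_{s,a}|w_{s,a}|^2=\|M_s\|_F^2$, and for a final neuron from Equation (16). Also $\int(\phi_{s,a}')^2\le2\sqrt{6r}\le5r$. By convexity, the chain rule and Equation (11), $\mathrm{KL}(Q\|\Pi)$ is at most $64\Lambda^2r$ times the number of neurons.

There are at most $\Theta/\varepsilon$ steps with $\omega_s\ge\varepsilon$. The number of neurons is thus at most $171r\Theta^2/\varepsilon^2$, which proves Equation (13).

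*Step 4: Propagation of the error.* Fix a normalized record. For the analysis, define

$$\bar{\mathbf z}_s=M_s\mathbf v_s\ \ (s_0\le s\le t),\qquad \bar{\mathbf z}_{t+1}=U_{t+1}S_t\mathbf q_t,\qquad E_s=\big(\mathbb E|\bar{\mathbf z}_s-\mathbf z_s|^2\big)^{1/2}.$$

We claim that, for $s_0\le s\le t+1$,

$$\mathbb E|\mathbf q_{s-1}|^2\le56,\qquad \omega_s^2E_s^2\le\varepsilon^2\left(1+\frac2\Theta\sum_{j=s_0}^{s-1}\omega_j\right). \tag{17}$$

At $s=s_0$ we have $E_{s_0}=|U_{s_0}\mathbf g_{s_0-1}|\le\lambda_{s_0}$, so $\omega_{s_0}E_{s_0}\le\omega_{s_0-1}<\varepsilon$.

Suppose that Equation (17) holds for some $s\le t$. Then $\omega_sE_s\le2\varepsilon$, and hence $E_s\le2$. It follows that $\mathbb E|\bar{\mathbf z}_s|^2\le9$. We also have $\mathbb E|\mathbf v_s|^2\le57$.

Conditionally on all indices and neurons before step $s$, the pairs $(a_{s,j},N_{s,j})$ are i.i.d. Since $\sum_ap_{s,a}(w_{s,a}^T\mathbf v_s)^2=|\bar{\mathbf z}_s|^2$, Equation (10) gives

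$$\mathbb E|\mathbf q_s|^2=\mathbb EN_{s,1}(\mathbf v_s,0)^2\le3\cdot9+\tfrac12(57+1)=56. \tag{18}$$

Let $\boldsymbol\mu_s$ be the conditional mean of $S_s\mathbf q_s$. By Equation (9), its $a$-th coordinate differs from $\sqrt{p_{s,a}}\,\phi_{s,a}(\bar z_{s,a}/\sqrt{p_{s,a}})$ by at most $\sqrt{p_{s,a}}\,2^{-\Lambda}|\mathbf v_s|$. Equation (15) gives $|z_{s,a}|\le\sqrt{6rp_{s,a}}$, so the clipping leaves the true network unchanged:

$$g_{s,a}=\sqrt{p_{s,a}}\,\phi_{s,a}(z_{s,a}/\sqrt{p_{s,a}}).$$

Since $\phi_{s,a}$ is 1-Lipschitz, we conclude that

$$|\boldsymbol\mu_s-\mathbf g_s|\le|\bar{\mathbf z}_s-\mathbf z_s|+2^{-\Lambda}|\mathbf v_s|. \tag{19}$$

Next, $\bar{\mathbf z}_{s+1}-\mathbf z_{s+1}=U_{s+1}(S_s\mathbf q_s-\mathbf g_s)$, and

$$U_{s+1}S_s\mathbf q_s=\frac1{n_s}\sum_{j=1}^{n_s}\frac{\mathrm{col}_{a_{s,j}}U_{s+1}}{\sqrt{p_{s,a_{s,j}}}}\,N_{s,j}(\mathbf v_s,0)$$

is an average of conditionally i.i.d. vectors. By Equations (15) and (18), its mean squared distance from its conditional mean is at most $168r\lambda_{s+1}^2/n_s$. The bias–variance decomposition, Equation (19) and $\|U_{s+1}\|_2\le\lambda_{s+1}$ now give

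$$E_{s+1}^2\le\lambda_{s+1}^2\left[(E_s+8\cdot2^{-\Lambda})^2+\frac{168r}{n_s}\right].$$

Multiply by $\omega_{s+1}^2$ and use $\omega_{s+1}\lambda_{s+1}=\omega_s$. Since $\omega_sE_s\le2\varepsilon$ and $8\omega_s2^{-\Lambda}\le\varepsilon\omega_s/(5\Theta)\le\varepsilon$, we obtain

$$\omega_{s+1}^2E_{s+1}^2\le\omega_s^2E_s^2+\frac{\varepsilon^2\omega_s}\Theta+\frac{\varepsilon^2\omega_s}\Theta.$$

This proves Equation (17). In particular, $E_{t+1}\le2\varepsilon$ and $\mathbb E|\bar{\mathbf z}_{t+1}-\mathbf y|^2\le16$.

*Step 5: The final neurons.* Condition on all hidden steps. For $N_{*,j}$, the quantity $w^Tv+o$ of Lemma 2 equals $\gamma_j^T(\bar{\mathbf z}_{t+1}-\mathbf y)$. For a fixed vector $\mathbf u$, we have $\sqrt{\pi/8}\,\mathbb E|\gamma_j^T\mathbf u|=|\mathbf u|/2$. By Equation (9), the conditional mean of $\hat f$ therefore differs from $f(Z)$ by at most

$$\tfrac12|\bar{\mathbf z}_{t+1}-\mathbf z_{t+1}|+2^{-\Lambda}|\mathbf q_t|.$$

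This has $L^2$ norm at most $2\varepsilon$. By Equation (10), the expected conditional variance of $\hat f$ is at most $\frac\pi8\varepsilon^2(48+\frac{57}2)\le36\varepsilon^2$. Equation (12) follows. □

### 3.3. Generalization Error Bound

**Lemma 4.** *Fix the parameters of Definition 2. For any random sequence of normalized records, with probability at least $1-\delta$, every normalized network satisfies*

$$\left|\sqrt{\bar Df^2}-\sqrt{\hat Df^2}\right|\le C\,\frac{r\Theta\log^{5/2}(2m\Theta)+\sqrt{\log(1/\delta)}}{\sqrt m}. \tag{20}$$

**Proof.** Put $\theta_k=2^{-k}$, and let $K$ be the smallest integer with $\theta_K\le m^{-1/2}$. Then $\theta_K\ge1/(2\sqrt m)$.

For $1\le k\le K$, apply Lemma 3 with $\varepsilon=\theta_k/32$. By Markov's inequality, at any given record the surrogate is within $\theta_k/2$ of $f$ with probability at least $3/4$. Take the median of $J$ independent copies, where $J$ is the smallest odd integer above $16\log m$. Subtract $\theta_k/2$, project onto $[0,1]$, and call the result $f_k$. Hoeffding's inequality gives, for every record,

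$$\mathbb P(f-\theta_k\le f_k\le f)\ge1-e^{-J/8}\ge1-m^{-2}. \tag{21}$$

Set $f_0=0$, which also satisfies Equation (21).

Let $\psi_k=f_k^2-f_{k-1}^2$, with the two levels drawn independently. Denote the product laws of their parameters by $Q_k$, for the given network, and $\Pi_k$, for the reference. By Equation (13), for a suitable $C$ and every network,

$$\mathrm{KL}(Q_k\|\Pi_k)+\log\frac{2K(K+1)}\delta\le H_k:=\frac{Cr^2\Theta^2\log^3(2m\Theta)}{\theta_k^2}+\log\frac{2K(K+1)}\delta.$$

Always $|\psi_k|\le1$. When the event in Equation (21) holds at both levels, $|\psi_k|\le4\theta_kf$. Hence

$$\mathbb E_{Q_k}\psi_k^2\le16\theta_k^2f^2+\frac2{m^2}\le16\theta_k^2\left(f^2+\frac1{2m}\right).$$

With $\Sigma=(\bar Df^2+\hat Df^2+1/m)^{1/2}$, this gives $(\bar D+\hat D)\mathbb E_{Q_k}\psi_k^2\le16\theta_k^2\Sigma^2$.

Apply Lemma 1 for each $k$, each $\Sigma'\in\{2^{1-j}:0\le j\le K\}$, and both values

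$$\nu=\pm\frac{\sqrt{H_k/m}}{\theta_k\Sigma'},$$

each time with failure probability $\delta/(2K(K+1))$. None of these choices depends on the network. Since $m^{-1/2}\le\Sigma\le2$, every network has a grid point with $\Sigma\le\Sigma'\le2\Sigma$. With probability at least $1-\delta$, we thus have, for all networks and all $k$,

$$|(\bar D-\hat D)\mathbb E_{Q_k}\psi_k|\le9\theta_k\Sigma'\sqrt{H_k/m}\le18\theta_k\Sigma\sqrt{H_k/m}.$$

The functions $\mathbb E_{Q_k}\psi_k$ sum to $\mathbb Ef_K^2$. Equation (21) gives $|f^2-\mathbb Ef_K^2|\le2\theta_Kf+m^{-2}$, and the integral of this bound under $\bar D+\hat D$ is at most $5\Sigma/\sqrt m$. Therefore

$$|\bar Df^2-\hat Df^2|\le\frac\Sigma{\sqrt m}\left(5+18\sum_{k=1}^K\theta_k\sqrt{H_k}\right)\le\frac{C\Sigma}{\sqrt m}\left(r\Theta\log^{5/2}(2m\Theta)+\sqrt{\log(1/\delta)}\right).$$

If $\sqrt{\bar Df^2}+\sqrt{\hat Df^2}\le m^{-1/2}$, Equation (20) is immediate. Otherwise $\Sigma$ is at most twice this sum, and dividing by the sum proves Equation (20). □

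**Theorem 1.** *Let $Z_1,\dots,Z_m$ have any joint distribution satisfying Assumption 1, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every RNN of Equation (2) that satisfies Assumptions 2 and 3, of any width, obeys*

$$\left|\sqrt{L(h)}-\sqrt{\hat L(h)}\right|\le\mathcal E:=CA\,\frac{r\Theta\log^{5/2}(2m\Theta)+\sqrt{\log(1/\delta)}}{\sqrt m}, \tag{22}$$

*where $r,A,\Theta$ are given by Equation (3) and $C$ is an absolute constant. In particular,*

$$L(h)\le\hat L(h)+2\mathcal E\sqrt{\hat L(h)}+\mathcal E^2. \tag{23}$$

**Proof.** Divide the inputs by $B_X$ and the outputs by $A$. For $1\le s\le t$, set

$$\lambda_s=\frac{b_UA_{s-1}}{A_s},\qquad U_s=\frac{A_{s-1}}{A_s}U,\qquad W_s=\frac{B_X}{A_s}W,\qquad \sigma_s(u)=\frac{\sigma_h(A_su)}{A_s},$$

and set $U_{t+1}=(A_t/A)V$. Since $A_0=0$ and $A_s=b_UA_{s-1}+b_WB_X$, we have $\lambda_1=0$ and $1-\lambda_s=b_WB_X/A_s$. Thus Equation (8) holds.

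This normalized network has $\mathbf g_s=\mathbf h_s/A_s$ and $\omega_s=b_U^{t-s}A_s/A_t$, so the two definitions of $\Theta$ agree. Its error function is $|h(\mathbf x)-\mathbf y|/(2A)$ in the original variables. Lemma 4 gives Equation (22), and squaring gives Equation (23). □

**Corollary 1.** *Let $B\ge1$. Consider scalar feedforward networks on the unit ball with $k$ hidden layers of arbitrary widths and activations satisfying Assumption 3. Suppose that every weight matrix has spectral norm at most one and Frobenius norm at most $B$. For any inputs $\mathbf x_1,\dots,\mathbf x_m$ and independent uniform signs $\epsilon_i$,*

$$\mathbb E\sup_h\frac1m\sum_{i=1}^m\epsilon_ih(\mathbf x_i)\le\frac{CkB^2\log^{5/2}(2mk)}{\sqrt m}. \tag{24}$$

**Proof.** These are normalized networks with $t=k$, $r=B^2$, first matrix $W_1$, and $\lambda_s=1$ for $s\ge2$. Hence $\Theta=k$. Apply Lemma 4 to the fixed inputs with labels $\epsilon_i$. Then $\bar Df^2-\hat Df^2=\frac1{2m}\sum_i\epsilon_ih(\mathbf x_i)$, and this is at most twice the left side of Equation (20). Integrating the tail bound proves the claim. □

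**Remark 2.** *For comparison with Equation (1), take $b_V=B_{V,F}$, $b_W=B_{W,F}$ and $B_Y\le b_VA_t$. If $b_U<1$, then for every $t$,*

$$Ar\Theta\le B_XB_{V,F}B_{W,F}\,\frac{B_{U,F}^2}{b_U^2(1-b_U)^2}.$$

*For $b_U=0.9$, $B_{U,F}=3$ and $t=100$, the last fraction is below $1200$, while the geometric sum in Equation (1) exceeds $10^{47}$. More generally, the gain is exponential in $t$ whenever $B_{U,F}>\max\{1,b_U\}$. If $b_U=B_{U,F}$, the earlier bound can be smaller, by logarithms and a factor of at most $\sqrt t$.*

**Remark 3.** *Equation (23) is an optimistic bound in the sense of Srebro, Sridharan and Tewari [18]: it has order $1/m$, up to logarithms, when the training error has that order. Their theorem concerns scalar outputs and independent data, and it takes a Rademacher complexity bound as an input.*

**Remark 4.** *The absence of $d_y$ uses the linear output layer. An output activation satisfying Assumption 3 can be treated as one more step of a normalized network, followed by a multiple of the identity. Theorem 1 then holds with $\max\{r,d_y\}$ in place of $r$ and $\Theta+1$ in place of $\Theta$.*

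**Remark 5.** *Corollary 1 gives sample complexity $\widetilde{\mathcal O}(k^2B^4/\varepsilon^2)$, against $\widetilde{\mathcal O}(kB^4/\varepsilon^4)$ in [10]. Apart from logarithms, it is the smaller of the two as soon as $\varepsilon<k^{-1/2}$.*

## 4. RNN-Based MPC with Probabilistic Stability Analysis

A bound on the mean squared error controls closed-loop behavior when the training data cover the conditions met in closed loop. We state this requirement explicitly.

Let $P$ be positive definite, $|x|_P=\sqrt{x^TPx}$, and $\Omega=\{x:|x|_P\le\rho\}$. Let $x_k,u_k$ be the state and input at the $k$-th sampling time. Write $h(x_k,u_k)$ for the predicted next state, and $Z_k'$ for the record with input $(x_k,u_k)$ and output $x_{k+1}$. In the following proposition, probabilities are conditional on the training data.

**Proposition 1.** *Suppose that $h$ satisfies Equation (22) and that $x_0\in\Omega$. Suppose that, for some $c\in[0,1)$, the MPC enforces $|h(x_k,u_k)|_P\le c|x_k|_P$ whenever $x_k\in\Omega$. Assume also that*

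$$\mathbb P(Z_k'\in E,\ x_0,\dots,x_k\in\Omega)\le\kappa\bar D(E) \tag{25}$$

*for all measurable $E$ and all $k<N$. Let $0<\theta\le(1-c)\rho$. Then, with probability at least*

$$1-N\kappa\|P\|_2\,\frac{\big(\sqrt{\hat L(h)}+\mathcal E\big)^2}{\theta^2},$$

*we have $x_k\in\Omega$ and $|x_k|_P\le c^k|x_0|_P+\theta/(1-c)$ for all $k\le N$.*

**Proof.** Consider the event that $x_0,\dots,x_k\in\Omega$ and $|x_{k+1}-h(x_k,u_k)|_P>\theta$. By Equation (25) and Markov's inequality, its probability is at most $\kappa\|P\|_2L(h)/\theta^2$. If none of these $N$ events occurs, induction gives $|x_{k+1}|_P\le c|x_k|_P+\theta\le\rho$. A union bound and Equation (23) complete the proof. □

**Remark 6.** *Equation (25) is a genuine restriction, and it generally requires disturbances or deliberate excitation. The training data themselves need not be independent.*

## 5. Application to a Worst-Case Example

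Theorem 1 says that the RNN class behaves statistically like a model with about $r^2$ parameters. We now show that almost $r^2$ bits can be stored, and read out with a large margin, under the spectral norm constraints. The construction uses the classical decoding of Reed–Muller codes along lines; see [19].

**Lemma 5.** *Let $k\ge1$ be an integer, let $q\ge q_0(k)$ be a power of two, and put $d=q^k$. There are $n$ inputs of norm $\sqrt3$, with $d^2/(2k)^k\le n\le d^2$, that have the following property. Every assignment of values in $\{0,1\}$ to these inputs, held constant in time, is realized for all $t\ge2$ by a scalar-output ReLU RNN. The matrices $U,W,V$ have rank at most $3d$ and spectral norm at most $q^2$. The hidden neurons form two blocks, and $U$ only maps the first block to the second.*

**Proof.** *Encoding.* We may assume $q\ge4$. Choose $\Gamma\subset\mathbf F_q$ of size $\lceil q/(2k)\rceil$. Let $\beta_{ij}\in\{0,1\}$ be the desired values, indexed by $1\le i\le d$ and $j\in\Gamma^k$. Fix a nonzero $\mathbf F_2$-linear map $\mathrm{tr}:\mathbf F_q\to\mathbf F_2$.

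By interpolation, there are polynomials $P_i$ on $\mathbf F_q^k$, of total degree at most $k(|\Gamma|-1)\le q-2$, with $\mathrm{tr}\,P_i(j)=\beta_{ij}$. Put $c_i(u)=(-1)^{\mathrm{tr}\,P_i(u)}$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbf F_q$. Therefore

$$\prod_{\zeta\in\mathbf F_q\setminus\{0\}}c_i(j+\zeta u)=(-1)^{\beta_{ij}}\qquad\text{for every }u\in\mathbf F_q^k. \tag{26}$$

Identify the additive group of $\mathbf F_q^k$ with $\mathbf F_2^{\log_2d}$, and put $\chi_j(u)=(-1)^{\langle j,u\rangle}$. The matrix $H=(\chi_j(u)/\sqrt d)_{j,u}$ is symmetric and orthogonal. For every vector $\mu$, it satisfies

$$H(\chi_j\odot H\mu)=\mu(j+\cdot). \tag{27}$$

Draw independent uniform sign vectors $\mu_i^{(1)}\in\{\pm1\}^d$, and set $\mu_i^{(2)}=c_i\odot\mu_i^{(1)}$. For $a=1,2$, let $F_a$ have the columns $H\mu_i^{(a)}/\sqrt d$.

For each $a$, the matrix with columns $\mu_i^{(a)}$ has independent uniform signs, so its expected spectral norm is at most $C\sqrt d$ [20]. By Hoeffding's inequality, an entry of $H\mu_i^{(a)}$ exceeds $q$ in absolute value with probability at most $2e^{-q^2/2}$. For $q\ge q_0(k)$, we have $2C/q+4d^2e^{-q^2/2}<1$. We can therefore fix the signs so that $\|F_a\|_2\le q$ and all entries of all $H\mu_i^{(a)}$ lie in $[-q,q]$.

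*First block.* The input with index $(i,j)$ is $(e_i,\chi_j/\sqrt d,1)\in\mathbf R^{2d+1}$, where $e_i$ is a coordinate vector. The first block has $4d$ neurons, with preactivations

$$\pm\big(F_ae_i+q\chi_j/\sqrt d\big),\qquad a=1,2.$$

Let $\mathbf s\in\mathbf R^d$ be the sum of these four groups of ReLU outputs. For $|v|\le q$ and $\chi=\pm1$, we have $|v+q\chi|=q+\chi v$. Hence

$$\sqrt d\,\mathbf s=2q\mathbf 1+\chi_j\odot H(\mu_i^{(1)}+\mu_i^{(2)}).$$

The vector $H\mathbf 1$ vanishes away from $u=0$. Equation (27) thus gives $\sqrt d\,(H\mathbf s)(u)=(\mu_i^{(1)}+\mu_i^{(2)})(j+u)$ for $u\ne0$.

*Second block.* For $u\ne0$, let $N_u\le2q-2$ count the minus signs among the values $\mu_i^{(a)}(j+\zeta u)$ with $a=1,2$ and $\zeta\ne0$. Equation (26) says that $N_u\bmod2=\beta_{ij}$.

The second block has one neuron for each $u\ne0$ and each $l=0,\dots,2q-3$, with preactivation

$$\frac{q-1-l}{\sqrt d}-\frac12\sum_{\zeta\ne0}(H\mathbf s)(\zeta u)=\frac{N_u-l}{\sqrt d}. \tag{28}$$

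The first term is supplied by $W$ from the constant input, and the second by $U$ from the first block. The first block has no recurrent input, so Equation (28) holds at every time $t\ge2$.

Put $\alpha_0=1$ and $\alpha_l=2(-1)^l$ for $l\ge1$. For integers $0\le N\le2q-2$, we have $\sum_l\alpha_l(N-l)_+=N\bmod2$. Give neuron $(u,l)$ the output weight $\alpha_l\sqrt d/(d-1)$. The output is then $\beta_{ij}$.

*Norms.* Adding the four groups has operator norm $2$. Summation over the punctured lines in Equation (28) is a nonnegative matrix with row and column sums at most $q$, so its norm is at most $q$. Repeating each row for all $l$ multiplies the norm by at most $\sqrt{2q}$. This bounds $U$, and the bounds for $W$ and $V$ follow directly from their blocks and entries:

$$\|U\|_2\le\sqrt2\,q^{3/2},\qquad \|W\|_2^2\le8q^2+2q^3,\qquad \|V\|_2\le4\sqrt q.$$

All three norms are at most $q^2$. The ranks are at most $d$, $2d+1$ and $1$, respectively. □

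**Theorem 2.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $\sigma_h$ be the ReLU, $t\ge2$, $r\ge1$ and $m\ge r^2$. Let $B_{M,F}=\sqrt r\,b_M$ for $M=U,W,V$. There is a distribution of records, with inputs held constant in time and scalar label zero, such that with probability at least $1/2$ over $m$ i.i.d. records, some RNN satisfying Assumption 2 has*

$$\hat L(h)=0,\qquad \sqrt{L(h)}\ge\frac{c_\eta\,b_Vb_WB_X}{\sqrt m}\max\left\{\min\{b_U,1\}\,r^{1-\eta},\ \sum_{j=0}^{t-1}b_U^j\right\}. \tag{29}$$

**Proof.** Suppose that the class realizes all assignments of values in $\{0,\gamma\}$ to $n\le m$ nonzero inputs. Give each of these inputs probability $1/(4m)$, and put the remaining mass on the zero input. The expected number of these $n$ inputs that occur in the sample is at most $n/4$. With probability at least $1/2$, at least half of them are therefore absent. The network that equals $\gamma$ on the absent inputs and zero on the others has

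$$\hat L(h)=0,\qquad L(h)\ge\frac{n\gamma^2}{8m}. \tag{30}$$

A single neuron with $U=b_U$, $W=b_W$, $V\in\{0,b_V\}$ and input $B_X$ gives $n=1$ and $\gamma=b_VA_t$. This proves the second term of Equation (29). After decreasing $c_\eta$, it also covers all $r$ below any threshold that depends only on $\eta$.

For larger $r$, take $k=\lceil6/\eta\rceil$, and let $q$ be the largest power of two with $3q^k\le r$. Rescale the networks of Lemma 5 as follows, with $b=\min\{b_U,1\}/q^2\le1$:

- Multiply the inputs by $B_X/\sqrt3$.
- Multiply $U$ by $b$, and $V$ by $b_V/q^2$.
- Multiply the first block of $W$ by $b_W/q^2$, and its second block by $b\,b_W/q^2$.

The spectral bounds of Assumption 2 now hold. So do the Frobenius bounds, since all ranks are at most $r$. By the homogeneity of the ReLU, the output values are $0$ and

$$\gamma=\frac{b_Vb_WB_X\min\{b_U,1\}}{\sqrt3\,q^6}.$$

Finally, $q^6\le r^\eta$, $n\le r^2\le m$, and $\sqrt n\ge r/(3\cdot2^k(2k)^{k/2})$. Equation (30) gives the first term of Equation (29). □

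**Remark 7.** *Fix $b_U\in(0,1)$ and a confidence level above $1/2$. Let $B_Y\le b_VA_t$, $t\ge2$ and $m\ge r^2$. In units of $b_Vb_WB_X$, Theorems 1 and 2 place the best uniform bound on $\sqrt L-\sqrt{\hat L}$ between constant multiples of*

$$\frac{r^{1-\eta}}{\sqrt m}\qquad\text{and}\qquad\frac{r\log^{5/2}(2m)}{\sqrt m},$$

*for every $\eta>0$ and uniformly in $t$. Neither the exponent of $r$ nor that of $m$ can be improved. The second term of Equation (29) shows that the geometric sum in $b_U$ is also necessary.*

## 6. Conclusions

We proved a generalization error bound for RNNs in which growth over time is governed by the spectral norm, the Frobenius norms enter only quadratically, and no dimension appears. The bound has the rate $m^{-1/2}$ up to logarithms, improves when the training error is small, and holds for Lipschitz activations and dependent data. For contractive networks, a coding construction showed that its exponents in $r$ and $m$ are optimal. We have not determined the optimal power of the logarithm or the optimal dependence on the memory length $\Theta$.

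## References

1. Wu, Z.; Rincon, D.; Gu, Q.; Christofides, P.D. Statistical machine learning in model predictive control of nonlinear processes. *Mathematics* **2021**, *9*, 1912.
2. Golowich, N.; Rakhlin, A.; Shamir, O. Size-independent sample complexity of neural networks. In Proceedings of the Conference on Learning Theory, 2018; pp. 297–299.
3. Sellke, M. On size-independent sample complexity of ReLU networks. *arXiv* **2023**, arXiv:2306.01992.
4. Chen, M.; Li, X.; Zhao, T. On generalization bounds of a family of recurrent neural networks. *arXiv* **2019**, arXiv:1910.12947.
5. Cheng, X.; Huang, K.; Ma, S. Generalization and risk bounds for recurrent neural networks. *arXiv* **2024**, arXiv:2411.02784.
6. Bartlett, P.L.; Foster, D.J.; Telgarsky, M. Spectrally-normalized margin bounds for neural networks. In Advances in Neural Information Processing Systems 30, 2017.
7. Neyshabur, B.; Bhojanapalli, S.; Srebro, N. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In Proceedings of the International Conference on Learning Representations, 2018.
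8. Daniely, A.; Granot, E. Generalization bounds for neural networks via approximate description length. In Advances in Neural Information Processing Systems 32, 2019.
9. Vardi, G.; Shamir, O.; Srebro, N. The sample complexity of one-hidden-layer neural networks. In Advances in Neural Information Processing Systems 35, 2022.
10. Shamir, O. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. *arXiv* **2026**, arXiv:2612.08890.
11. Daniely, A.; Granot, E. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. In Proceedings of the International Conference on Algorithmic Learning Theory, 2024.
12. Rhee, C.-H.; Glynn, P.W. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **2015**, *63*, 1026–1043.
13. Audibert, J.-Y.; Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* **2007**, *8*, 863–889.
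14. Rakhlin, A.; Sridharan, K.; Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields* **2015**, *161*, 111–153.
15. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
16. Bogachev, V.I. *Gaussian Measures*; American Mathematical Society: Providence, RI, USA, 1998.
17. Bercu, B.; Touati, A. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **2008**, *18*, 1848–1869.
18. Srebro, N.; Sridharan, K.; Tewari, A. Optimistic rates for learning with a smooth loss. *arXiv* **2010**, arXiv:1009.3896.
19. Yekhanin, S. Locally decodable codes. *Found. Trends Theor. Comput. Sci.* **2012**, *6*, 139–255.
20. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018; Section 4.4.
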